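# Finite-time stabilization of 2D Navier–Stokes equations by means of a single locally supported actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global stabilization to time-dependent trajectories, in an arbitrarily short time, is proved for the incompressible Navier–Stokes equations with one actuator and a continuous scalar input. The fluid fills a bounded convex polygon and satisfies Lions boundary conditions. The target is any trajectory with square integrable body force and with vorticity bounded in $W^{1,2}$. The actuator is a bounded measurable divergence free field, supported in an arbitrarily small square and depending on that square only. The input is given by a nonlinear sampled feedback which uses the target. The transient error satisfies a Hölder estimate; a Lipschitz estimate is impossible in general.

## 1. Introduction

Consider a viscous fluid in an open bounded convex polygon $\Omega\subset\mathbb R^2$, and a trajectory $y_{\tt t}$ that we want it to follow,
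$$
\begin{aligned}
&\partial_t y_{\tt t}-\nu\Delta y_{\tt t}+(y_{\tt t}\cdot\nabla)y_{\tt t}+\nabla p_{\tt t}=f,\qquad \operatorname{div}y_{\tt t}=0,\\
&(y_{\tt t}\cdot\mathbf n,\operatorname{curl}y_{\tt t})|_{\partial\Omega}=0,\qquad y_{\tt t}(0)=y_{{\tt t}0}.
\end{aligned}\tag{1.1}
$$
Here $\nu>0$, $f\in L^2_{\rm loc}([0,\infty);L^2(\Omega)^2)$, $\mathbf n$ is the outer unit normal, and $\operatorname{curl}y=\partial_2y_1-\partial_1y_2$. The boundary conditions are those of Lions. We write $\mathbf H$ for the space of square integrable solenoidal fields tangent to $\partial\Omega$, and $\mathbf V=\mathbf H\cap W^{1,2}(\Omega)^2$, with norm $|y|_{\mathbf V}=|\operatorname{curl}y|_{L^2}$.

### 1.1. Stabilization to trajectories

The fluid starts from another state $y_0$ and is driven by fixed fields $\Phi_j(x)$, the actuators, through scalar inputs $u_j(t)$:
$$
\begin{aligned}
&\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\sum_{j=1}^M u_j\Phi_j,\qquad \operatorname{div}y=0,\\
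&(y\cdot\mathbf n,\operatorname{curl}y)|_{\partial\Omega}=0,\qquad y(0)=y_0.
\end{aligned}\tag{1.2}
$$
Rodrigues and Seifu [16] proved that, if $\operatorname{curl}y_{\tt t}\in L^\infty(0,\infty;W^{1,2}(\Omega))$, then for each $\mu>0$ an explicit linear feedback gives
$$
|y(t)-y_{\tt t}(t)|_{\mathbf V}\le e^{-\mu(t-s)}|y(s)-y_{\tt t}(s)|_{\mathbf V},\qquad t\ge s\ge0,\tag{1.3}
$$
for all $y_0\in\mathbf V$. The vorticities of their actuators are supported in small sets distributed all over $\Omega$. The number $M$ grows with $\mu$, with $\nu^{-1}$, and with the size of the target. They ask in [16, Sect. 6.2] for stabilizing actuators that belong to $\mathbf H$, have small supports, and can be built without knowing $\Omega$.

We show that one such actuator suffices, wherever it is placed, and that it brings the error exactly to zero in any prescribed time.

### 1.2. The main stabilizability result

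Let $\tau>0$ be the prescribed time. Bounds on the target are needed up to this time only.

**Assumption 1.1.** $|\operatorname{curl}y_{\tt t}|_{L^\infty(0,\tau;W^{1,2}(\Omega))}+|f|_{L^2((0,\tau)\times\Omega)}\le C_{\tt t}<\infty$.

**Main Result 1.2.** *For every closed square $Q\subset\mathbb R^2$ there is a divergence free field $\Phi\in L^\infty(\mathbb R^2)^2$, supported in $Q$, with the following property.*

*Let $\Omega\supset Q$ be a bounded convex polygon and let $\nu,\tau,C_{\tt t}>0$. There is a nondecreasing function $\mathfrak n:[0,\infty)\to[0,\infty)$, with $\mathfrak n(s)=O(s^{1/4})$ as $s\to0$, such that for every target satisfying Assumption 1.1 and every $y_0\in\mathbf V$ there is a continuous input $u$ for which the solution of (1.2), with $M=1$ and $\Phi_1=\Phi$, satisfies*
$$
\begin{aligned}
&y(t)=y_{\tt t}(t)\quad\text{and}\quad u(t)=0&&\text{for all }t\ge\tau,\\
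&|y(t)-y_{\tt t}(t)|_{\mathbf V}+|u(t)|^3\le\mathfrak n(|y_0-y_{{\tt t}0}|_{\mathbf V})&&\text{for all }t\ge0.
\end{aligned}\tag{1.4}
$$
*The input is a sampled feedback. There is a finite or infinite sequence of times $0=t_0<t_1<\dots\le\tau$ such that $t_{k+1}-t_k$ is determined by the norm of the error at time $t_k$, and $u$ is determined on $[t_k,t_{k+1}]$ by that error and by the target on $[t_k,t_{k+1}]$. After the time $\sup_kt_k$ the input is zero.*

In particular, one input gives every exponential rate at once:
$$|y(t)-y_{\tt t}(t)|_{\mathbf V}\le e^{-\mu(t-\tau)}\mathfrak n(|y_0-y_{{\tt t}0}|_{\mathbf V})\qquad\text{for all }\mu>0.$$
Unlike the feedback in [16], ours is nonlinear and uses the target, and the error does not decrease monotonically. Section 7.1 shows that the last point cannot be avoided in general with a fixed finite set of actuators.

The actuator is a union of disjoint circular vortices, arranged in pairs at infinitely many scales. Under an input oscillating at frequency $\sigma$, viscosity spreads each vortex over a distance of order $\sigma^{-1/2}$. An isolated vortex remains circular, so its convection term is a gradient. A pair whose separation is comparable to this distance produces a mean stress. Thus the spectrum of the input selects where the stress acts.

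By solving a moment problem we obtain $2g^2$ independent stresses, with amplitudes and frequencies whose logarithms are only slightly larger than $g$. An observability estimate shows that these stresses reduce a small error by a factor $e^{-cg}$ in a time of order $g^{-1/3}$. Letting $g$ grow as the error decreases, we reach zero in finite time. Large errors are first made small by the return method.

### 1.3. On applications to exact controllability

**Main Corollary 1.3.** *Let $\Phi$ and $\Omega$ be as in Main Result 1.2, and let Assumption 1.1 hold. For every $y_0\in\mathbf H$ there is $u\in C([0,\tau];\mathbb R)$ such that the weak solution of (1.2) with control force $u(t)\Phi(x)$ satisfies $y(\tau)=y_{\tt t}(\tau)$.*

For $f=0$, every flow of finite energy can therefore be brought to rest in an arbitrarily short time by one scalar function of time.

### 1.4. Further literature

Local exponential stabilization to nonstationary flows by finitely many actuators in an arbitrary subdomain is due to Barbu, Rodrigues and Shirikyan [2]. The approach of [16] was extended to dynamic slip conditions in [15]. In both works the number of actuators depends on the target.

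Global controllability under slip conditions was studied by Coron [5] and by Coron, Marbach and Sueur [6]. Liao, Lü, Wang and Zhang [13] proved small-time global exact controllability to trajectories with no-slip walls; see also [11]. Their scalar control is an arbitrary function of time and space in the control region, so it has infinitely many spatial degrees of freedom. With finitely many fixed localized profiles, eight in dimension two, Buffe, Duca and Parada [4] obtained approximate controllability on the torus.

The closest work on the number of actuators is that of Huang, Huang, Liu and Zhuo [10], for 3D no-slip flows. For semiglobal exponential stabilization at rest by Lipschitz controllers, they identify the minimal number with the largest multiplicity of a slow Stokes eigenvalue, when this is at least two. They also track smooth trajectories, with a number depending on the rate and on the size of the initial error. One of their profiles is a compactly supported steady Euler flow, and their averaged quadratic terms act on the symmetric gradient of the adjoint state. Both features appear here as well. None of these works reaches trajectories exactly with finitely many fixed profiles.

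Generating forces by averaging the convection term goes back, in this context, to Agrachev and Sarychev [1]. Beauchard and Marbach [3] recovered infinitely many directions from one scalar input through frequency blocks of a quadratic term, for a parabolic equation designed for that purpose. Our iteration over shrinking time intervals is in the spirit of Lebeau and Robbiano [12]. The Carleman computation is that of Fursikov and Imanuvilov [8], and coupled parabolic and elliptic estimates were used for Stokes systems by Fabre and Lebeau [7]. Section 6.2 is a version of Coron's return method [5].

### 1.5. Contents and general notation

Section 2 constructs the actuator. Section 3 reduces the main result to two theorems, for small and for large errors. Section 4 computes the forces generated by oscillating inputs. The two theorems are proved in Sections 5 and 6. Section 7 discusses the limits of the result.

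We write $H^k=W^{k,2}$, $\mathrm i=\sqrt{-1}$, and $(\phi)_E$ for the mean of $\phi$ over a set $E$. Spaces and operators are complexified when needed. The positive constants $c,C$ may change from line to line.

## 2. Functional setting and the actuator

### 2.1. Vector and scalar function spaces

Let $A$ be the Dirichlet Laplacian. Since $\Omega$ is a convex polygon, $\mathrm D(A)=H^2\cap H^1_0$, and $A^{-1}$ maps $L^s$ into $W^{2,s}$ for some $s>2$; see [9, Chs. 3 and 4]. Put
$$\operatorname{curl}^*p=(-\partial_2p,\partial_1p),\qquad\mathcal K=\operatorname{curl}^*A^{-1}.$$
The Stokes operator is defined by $\langle\mathbf Az,q\rangle=(\operatorname{curl}z,\operatorname{curl}q)_{L^2}$. The operator $\mathcal K$ inverts the curl. It maps $H^{-1},L^2,H^1_0$ isomorphically onto $\mathbf H,\mathbf V,\mathrm D(\mathbf A)$, respectively, and $\mathbf A\mathcal K=\mathcal KA$. Thus $\mathrm D(\mathbf A)\hookrightarrow L^\infty\cap H^2_{\rm loc}$. We denote the Leray projection by $\Pi$.

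Let $Dq=\frac12(\nabla q+\nabla q^\top)$, which is traceless for $q\in\mathbf V$. The stream functions of rigid motions form the space $\mathcal P=\operatorname{span}\{1,x_1,x_2,|x|^2\}$. On a square $Q'$, Korn's inequality reads
$$
\inf_{\varpi\in\mathcal P}|p-\varpi|_{H^2(Q')}\le C|D\operatorname{curl}^*p|_{L^2(Q')}.\tag{2.1}
$$
We use the symmetric convection operator
$$
\langle\mathbf B(a,b),q\rangle=-\int_\Omega a\cdot(Dq)b,\qquad |\mathbf B(a,b)|_{\mathbf V'}\le C\big||a||b|\big|_{L^2}.\tag{2.2}
$$
For $a,b\in\mathbf V$ we have $2\mathbf B(a,b)=\Pi((a\cdot\nabla)b+(b\cdot\nabla)a)$ and $\langle\mathbf B(a,a),a\rangle=0$.

A field $X$ is *circular* if $X=\phi(\rho)e_\theta$ in polar coordinates about some point. If $X$ is also real, bounded and compactly supported in $\Omega$, then $\operatorname{div}(X\otimes X)=-\rho^{-1}\phi^2e_\rho$ is the gradient of a compactly supported $W^{1,1}$ function. Hence, by mollifying $q$,
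$$
\int_\Omega X\otimes X:Dq=0\qquad\text{for all }q\in\mathbf V.\tag{2.3}
$$

### 2.2. The actuator

Shrinking $Q$, we may assume that its sides are parallel to the axes and have length $L\le1$.

Remove from $[\frac12,1]$ all intervals $(j2^{-l}-4^{-l},\,j2^{-l}+4^{-l})$ with $j\in\mathbb Z$ and $l\ge4$. The remaining compact set $\mathcal C$ has positive measure, and
$$
\text{every closed interval of length }a\le\tfrac1{16}\text{ has a point at distance at least }a^2/4\text{ from }\mathcal C.\tag{2.4}
$$
Let $\psi^0(x)$ be the measure of $\mathcal C\cap(|x|,\infty)$. The *vortex* with center $x_0$ and radius $\rho$ is the circular field with stream function $\rho\,\psi^0((x-x_0)/\rho)$. Its modulus is the indicator function of the set $\{|x-x_0|\in\rho\,\mathcal C\}$, which we call its *carrier*. The gaps of $\mathcal C$ leave room for smaller vortices.

We place vortices in generations $n\ge n_0$, where $n_0$ is large and depends on $L$ only. Set
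$$
g_n=n^{15},\qquad h_n=L/g_n,\qquad b_n=2^{-n}h_n,\qquad r_n=e^{-n^{19}},\qquad\rho_n=e^{-n^{17}}r_n,
$$
and choose $\ell_n\in[e^{n^{17}}r_n,\,2e^{n^{17}}r_n]$ with $b_n/\ell_n\in\mathbb N$. Divide $Q$ into closed square *tiles* of side $h_n$, each tile into *boxes* of side $b_n$, and each box into *cells* of side $\ell_n$. Generation $n$ is built as follows.

1. In each horizontal row of boxes of each tile, select two boxes which meet no carrier of an earlier generation.
2. In each tile, the first selected boxes of all rows form one set and the second selected boxes form another. Enumerate these sets as $E_i$, $1\le i\le2g_n^2$, and let $P_i$ be the tile containing $E_i$. Put $e_i=(1,0)$ for the first set of a tile and $e_i=(1,1)/\sqrt2$ for the second.
3. Put $\kappa_i=i/g_n\in(0,2g_n]$ and $d_i=e^{-\kappa_i}r_n$. In each cell of $E_i$, with center $x_0$, place two vortices of radius $\rho_n$ centered at $x_0\pm\frac12d_ie_i$.

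For large $n_0$, the rules imply that
$$
\text{distinct carriers of generations at most }n\text{ are at distance at least }\rho_n\ge\ell_{n+1}.\tag{2.5}
$$

**Lemma 2.1.** *If $n_0$ is large enough, the selection in step 1 is always possible.*

*Proof.* Fix a row of a tile of generation $n$, and let $k_0=\lceil20\log_2n\rceil$. For $k<n$, the row meets at most $6g_k$ selected boxes of generation $k$, with total width at most $6L2^{-k}$. For $k_0\le k<n$ these are at most $6n^{16}$ boxes, with total width at most $12Ln^{-20}\le h_n/2$. A portion of the row of length $n^{-32}$ therefore avoids all of them.

Let $a=\min\{n^{-33},\rho_{k_0}/16\}$, and let $\Sigma$ be the horizontal segment of length $a$ at the center of that portion. By (2.5), at most one carrier of generation less than $k_0$ comes within distance $a$ of $\Sigma$.

Suppose there is one, with center $x_0$ and radius $\rho\ge16a$. On $\Sigma$ we have $|x-x_0|\le2\rho$, and $|x-x_0|^2$ varies by at least $a^2/4$. So $|x-x_0|/\rho$ covers an interval of length $a^2/16$. By (2.4), some point of $\Sigma$ is at distance at least $\rho a^4/1024\ge a^6$ from this carrier.

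In either case, some point of $\Sigma$ is at distance at least $a^6$ from all carriers of generation less than $k_0$. Since $\log(1/a)=O((\log n)^{19})$, we have $a^6\ge4b_n$ for large $n$. Select a box of the row containing that point, and one of its neighbors. ∎

Let $\psi_n$ be the sum of the stream functions of generation $n$. Their supports are disjoint, so $|\psi_n|\le\rho_n$. We define
$$\psi=\sum_{n\ge n_0}\psi_n,\qquad\Phi=\operatorname{curl}^*\psi.$$
All carriers are disjoint. Hence $\psi$ is Lipschitz, $|\Phi|\le1$, and both are supported in $Q$.

For a fixed generation, put $S_i=e_i\otimes e_i-\frac12\mathrm{Id}$. The two matrices attached to a tile form a basis of the traceless symmetric matrices. For $q\in\mathbf V$ and $\mathbf c\in\mathbb R^{2g_n^2}$ define
$$
\mathcal M_iq=S_i:(Dq)_{E_i},\qquad\mathcal Mq=(\mathcal M_iq)_i,\qquad\langle\mathcal M^*\mathbf c,q\rangle=\mathbf c\cdot\mathcal Mq.
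$$
Almost every horizontal line through $P_i$ meets $E_i$ in an interval of length $b_n$. Integrating along these lines gives
$$
|(\phi)_{E_i}-(\phi)_{P_i}|\le h_n^{-1}\int_{P_i}|\partial_1\phi|,\qquad\phi\in W^{1,1}(P_i).\tag{2.6}
$$
Finally, set
$$[q]=|q|_{\mathbf V}+|\nabla Dq|_{L^1(Q)},\qquad|F|_*=\sup_{[q]\le1}|\langle F,q\rangle|\quad(F\in\mathbf V').$$
By (2.6), $|\mathcal M_iq|\le(|Dq|)_{E_i}\le Cg_n^2[q]$.

## 3. The dynamics of the difference to the target

### 3.1. Basic estimates

The change $y\mapsto\nu^{-1}y(\cdot/\nu)$ leaves $\Phi$ unchanged and reduces the problem to $\nu=1$. We may also decrease $\tau$, so we assume $\tau\le1$.

By Assumption 1.1, $y_{\tt t}$ is bounded in $\mathrm D(\mathbf A)$ on $[0,\tau]$. By (1.1), $\dot y_{\tt t}\in L^2(0,\tau;\mathbf H)$. Hence, for a suitable constant $C_{\mathcal Y}$, all forward time shifts of $t\mapsto y_{\tt t}(\min\{t,\tau\})$ belong to
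$$
\mathcal Y=\{\bar y:\ |\bar y|_{L^\infty(0,1;\mathrm D(\mathbf A))}+|\dot{\bar y}|_{L^2(0,1;\mathbf H)}\le C_{\mathcal Y}\}.
$$
In Sections 3–5, constants are uniform over $\bar y\in\mathcal Y$.

Let $\|\cdot\|$ be the norm of $L^4((0,1)\times\Omega)$. The set $\mathcal Y$ is compact in this norm by the Aubin–Lions lemma. The space $\mathcal W=L^2(0,1;\mathbf V)\cap H^1(0,1;\mathbf V')$ embeds in $C([0,1];\mathbf H)$ and in $L^4((0,1)\times\Omega)$.

The difference to the target solves
$$
\dot z+\mathbf Az+2\mathbf B(\bar y,z)+\mathbf B(z,z)=F,\qquad z(0)=z_0,\tag{3.1}
$$
with $F=u\Phi$. For $z_0\in\mathbf H$ and $F\in L^2(0,1;\mathbf V')$, the Galerkin method [17, Ch. 3] gives a unique solution $\mathcal Z[F]\in\mathcal W$. It is continuous with values in $\mathbf V$ if $z_0\in\mathbf V$ and $F\in L^2(0,1;\mathbf H)$. We write $\mathcal L[z_0,F]$ for the solution of the linear equation obtained by deleting $\mathbf B(z,z)$, and
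$$\mathcal SF(t)=\int_0^te^{-(t-s)\mathbf A}F(s)\,ds.$$

Test either equation with $z$, and its curl with $\operatorname{curl}z$. The nonlinear term drops out in both cases, and we obtain
$$
\tfrac{d}{dt}|z|_{\mathbf H}^2+|z|_{\mathbf V}^2\le C(|z|_{\mathbf H}^2+|F|_{\mathbf V'}^2),\qquad
\tfrac{d}{dt}|z|_{\mathbf V}^2\le C(|z|_{\mathbf V}^2+|F|_{\mathbf H}^2).\tag{3.2}
$$
Consequently,
$$
|z(t)|_{\mathbf H}+(t-s)^{1/2}|z(t)|_{\mathbf V}\le C|z(s)|_{\mathbf H}\qquad\text{if }F=0\text{ on }(s,t).\tag{3.3}
$$

**Lemma 3.1.** *Let $z_1,z_2\in\mathcal W$ solve the equation in (3.1) with forces $F_1,F_2$, and with $\bar y$ replaced by a field $b\in L^4((0,1)\times\Omega)$. If*
$$\delta:=|z_2(0)-z_1(0)|_{\mathbf H}+\|\mathcal S(F_2-F_1)\|\le1,$$
*then $\|z_2-z_1\|\le C\delta$, where $C$ depends only on $\Omega$ and on a bound for $\|b\|+\|z_1\|$. Moreover, $\|\mathcal L[0,F]\|\le C\|\mathcal SF\|$ for all $F$.*

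*Proof.* Let $e=e^{-t\mathbf A}(z_2(0)-z_1(0))+\mathcal S(F_2-F_1)$ and $d=z_2-z_1-e$. Then $\|e\|\le C\delta$, $d(0)=0$, and
$$\dot d+\mathbf Ad+\mathbf B(d+e,d+e)+2\mathbf B(b+z_1,d+e)=0.$$
Put $m(t)=|b|_{L^4}+|z_1|_{L^4}+|e|_{L^4}$. Testing with $d$ and using Ladyzhenskaya's inequality gives
$$\tfrac d{dt}|d|_{\mathbf H}^2+|d|_{\mathbf V}^2\le Cm^4|d|_{\mathbf H}^2+Cm^2|e|_{L^4}^2.$$
Gronwall's lemma yields $\|d\|\le C\|e\|$. The linear case is the same, with $m=|\bar y|_{L^4}$. ∎

**Lemma 3.2.** *(a) Let $\mathcal T:\mathbf H\to\mathbf V'$ be bounded and linear, $\phi\in\mathcal W$, and $|\sigma|\ge\pi$. Then*
$$\|\mathcal S(e^{\mathrm i\sigma t}\mathcal T\phi)\|\le C|\sigma|^{-1/4}|\mathcal T|\,|\phi|_{\mathcal W}.$$

*(b) If $F\in C^1([0,1];\mathbf V')$ and $F(0)=0$, then $\|\mathcal SF\|\le C\sup_t(|F|_*+|\dot F|_*)$.*

*Proof.* (a) Extend all functions by zero to $t<0$. Put $\eta=\pi/|\sigma|$ and $F=e^{\mathrm i\sigma t}\mathcal T\phi$. Since $e^{-\mathrm i\sigma\eta}=-1$,
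$$
2\mathcal SF=\mathcal S\big(e^{\mathrm i\sigma t}\mathcal T(\phi-\phi(\cdot-\eta))\big)+\big(\mathcal SF-(\mathcal SF)(\cdot-\eta)\big).
$$
From $|\cdot|_{\mathbf H}^2\le|\cdot|_{\mathbf V}|\cdot|_{\mathbf V'}$ we get $|\phi-\phi(\cdot-\eta)|_{L^2(0,1;\mathbf H)}\le C\eta^{1/2}|\phi|_{\mathcal W}$. This bounds the first term.

As maps from $\mathbf V'$ to $L^4$, the operator $e^{-t\mathbf A}$ and its time derivative have norms at most $Ct^{-3/4}$ and $Ct^{-7/4}$. So the kernel of $\mathcal S$ differs from its shift by $O(\eta^{1/4})$ in $L^1(0,1)$. The second term is therefore at most $C\eta^{1/4}|F|_{L^\infty(0,1;\mathbf V')}$.

(b) For $\phi\in L^2(\Omega)^2$, let $q=\mathbf A^{-1}\Pi\phi$. Then $|q|_{\mathbf V}\le C|\phi|_{L^{4/3}}$, $-\Delta\operatorname{curl}q=\operatorname{curl}\phi$, and $-\Delta q=\operatorname{curl}^*\operatorname{curl}q$. Interior $L^{4/3}$ estimates give $[q]\le C|\phi|_{L^{4/3}}$. By duality, $|\mathbf A^{-1}F|_{L^4}\le C|F|_*$. Now use $\mathcal SF=\mathbf A^{-1}F-\mathcal S\mathbf A^{-1}\dot F$. ∎

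With $\mathcal T$ of rank one, part (a) also covers forces $e^{\mathrm i\sigma t}a(t)F_0$ with $a\in C^1$ and $F_0\in\mathbf V'$.

### 3.2. Small and large errors

Set $\varepsilon_n=r_n^5$ and $T_n=n^{-5}=g_n^{-1/3}$.

**Theorem 3.3.** *There are $c>0$ and $n_*$ with the following property. Let $n\ge n_*$, $\bar y\in\mathcal Y$, and $\varepsilon=|z_0|_{\mathbf V}\in(\varepsilon_{n+1},\varepsilon_n]$. Then there is $u\in C_c^\infty(0,T_n)$ such that $z=\mathcal Z[u\Phi]$ satisfies*
$$
|z(3T_n)|_{\mathbf V}\le e^{-cg_n}\varepsilon,\qquad|z(t)|_{\mathbf V}+|u(t)|^3\le\varepsilon^{1/4}\quad(0\le t\le3T_n).
$$

**Theorem 3.4.** *Let $T\in(0,\frac13]$ and $R,\varepsilon>0$. There is a finite subset of $C_c^\infty(0,T)$ such that, whenever $|z_0|_{\mathbf V}\le R$ and $\bar y\in\mathcal Y$, one of its elements $u$ gives $|\mathcal Z[u\Phi](3T)|_{\mathbf V}\le\varepsilon$.*

### 3.3. Proof of Main Result 1.2 and Main Corollary 1.3

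Suppose that the error is at most $\varepsilon_{n_*}$. Apply Theorem 3.3 repeatedly, each time with the current error and the shifted target, and stop if the error is zero at a sampling time.

Since $\log(\varepsilon_n/\varepsilon_{n+1})\le Cn^{18}$ and $g_n=n^{15}$, at most $Cn^3$ steps start with an error in $(\varepsilon_{n+1},\varepsilon_n]$. The total duration is at most $C\sum_{n\ge n_*}n^{-2}$. We enlarge $n_*$ so that this is at most $\tau/2$. The error and the input tend to zero as the steps accumulate. Extending $u$ by zero gives a continuous input, and by uniqueness the error remains zero afterwards.

If the initial error exceeds $\varepsilon_{n_*}$, first apply Theorem 3.4 with $T=\tau/6$, $R=\lceil|z_0|_{\mathbf V}\rceil$ and $\varepsilon=\varepsilon_{n_*}$. For each integer $R$ only finitely many inputs occur. By (3.2), $|z|_{\mathbf V}+|u|^3$ is then bounded in terms of $R$.

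Together with the bound in Theorem 3.3, this gives $\mathfrak n$ and (1.4). The requirements on each step involve only the sampled error and the target during that step, so the input can be chosen as a function of these data.

For the corollary, take $u=0$ on $[0,\tau/2]$. The error is then in $\mathbf V$ by (3.3). Apply the above construction, whose input starts from zero, on $[\tau/2,\tau]$. ∎

## 4. Forces generated by oscillating inputs

In this section and the next we fix a large generation $n$ and drop the index from $g,h,b,r,\rho,\ell,T$. We put $\lambda=n^{16}$. The symbol $o(1)$ denotes a quantity tending to zero as $n\to\infty$, uniformly in the data. Note that $g=o(\lambda)$ and $e^{Cn^{17}}=r^{-o(1)}$.

**Theorem 4.1.** *Let $n$ be large and let $I\subset(0,1)$ be an open interval. Let $\beta$ and the components of $\mathbf c=(c_i)_{i\le2g^2}$ belong to $C_c^\infty(I)$, with $C^2$ norms at most $e^{\lambda/4}$ and with $\beta=1$ on the support of $\mathbf c$. Let $\gamma\in H^2(I;\mathbf H)$. Then there are $u\in C_c^\infty(I)$ and $v\in C_c^\infty(I;\mathrm D(\mathbf A))$ such that, with $\varrho=u\Phi-\dot v-\mathbf Av$,*
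$$
\sup_t\big(|v|_{L^\infty}+r|\nabla v|_{L^\infty}+r^2|u|+|\varrho|_{\mathbf H}\big)\le r^{-o(1)},\tag{4.1}
$$
$$
\|\mathcal S\varrho\|+\sup_{|\phi|_{\mathcal W}\le1}\|\mathcal S\mathbf B(v,\phi)\|\le r^{1/2-o(1)},\tag{4.2}
$$
$$
\|\mathcal S(\mathbf B(v,v)+\mathcal M^*\mathbf c)\|\le e^{-\lambda/4},\tag{4.3}
$$
$$
\Big|\int_Iu\gamma\,dt\Big|_{\mathbf H}\le r^{3-o(1)}|\gamma|_{H^2(I;\mathbf H)}.\tag{4.4}
$$

Estimate (4.3) says that the oscillation $v$ exerts the force $\mathcal M^*\mathbf c$. Estimate (4.4) will make the linear effect of the input negligible. The proof needs two lemmas.

### 4.1. The response to one frequency

Let $K_0,K_2$ be the modified Bessel functions of the second kind, and set
$$k(s)=-e^{4s}\operatorname{Re}K_2(e^{s+\mathrm i\pi/4}).$$
The asymptotics of $K_2$ at zero and at infinity give $|k(s)|+|k'(s)|\le C\min\{e^{2s},e^{-6s}\}$. Define also
$$\theta=\frac{hb}{\pi\ell^2}\,\frac{\rho^6}{r^4}\Big(\int\psi^0\Big)^2\ge e^{-9n^{17}}.$$

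**Lemma 4.2.** *Let $|s|\le\lambda$ and $\sigma=r^{-2}e^{2s}$. There is a complex field $W\in\mathrm D(\mathbf A)$ such that*
$$
|W|_{L^\infty}+\sigma^{-1/2}|\nabla W|_{L^\infty}+|(\mathrm i\sigma+\mathbf A)W-\mathrm i\sigma\Phi|_{\mathbf H}\le C,\tag{4.5}
$$
$$
\Big|\theta^{-1}\mathbf B(W,\overline W)+\sum_ie^{4\kappa_i}k(s-\kappa_i)\mathcal M_i\Big|_*\le e^{-n^{17}/2}.\tag{4.6}
$$

*Proof.* The kernel of $\mathrm i\sigma(\mathrm i\sigma-\Delta)^{-1}$ on $\mathbb R^2$ is
$$G(x)=\tfrac{\mathrm i\sigma}{2\pi}K_0(e^{\mathrm i\pi/4}\sqrt\sigma|x|).$$
It is radial, $|G|_{L^1}+\sigma^{-1/2}|\nabla G|_{L^1}\le C$, and $G$ and its derivatives decay exponentially in $\sqrt\sigma|x|$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $Q$, and put $W=\operatorname{curl}^*(\chi\,G*\psi)$. The terms created by $\chi$ are $O(e^{-c\sqrt\sigma})$, together with their derivatives. This proves (4.5).

Let $G^\flat$ equal $G$ on $\{|x|\le\ell/10\}$ and zero elsewhere. Since $\sqrt\sigma\ell\ge e^{n^{17}-n^{16}}$, the norm $|G-G^\flat|_{L^1}$ is smaller than any fixed power of $r$. The generations after $n$ contribute at most $|\nabla G|_{L^1}\sum_{m>n}\rho_m\le e^{-2n^{18}}$ to $|G*\Phi|$. Hence
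$$
|W-W^\flat|_{L^\infty(\Omega)}\le e^{-n^{18}},\qquad W^\flat:=G^\flat*\operatorname{curl}^*\sum_{m\le n}\psi_m.\tag{4.7}
$$

The convolution of a vortex with $G^\flat$ has circular real and imaginary parts. By (2.5) and the choice of the boxes, two such convolutions have disjoint supports unless they come from the same pair of generation $n$. By (2.3), only the cross terms of these pairs contribute to $\mathbf B(W^\flat,\overline{W^\flat})$.

Consider a pair in $E_i$, with stream functions $\psi',\psi''$ and smoothed velocities $X',X''$. Its cross term $\Sigma=X'\otimes\overline{X''}+X''\otimes\overline{X'}$ is bounded by $C$ and supported in its cell $Z$. Thus
$$
\Big|\int_Z\Sigma:Dq-\Big(\int_Z\operatorname{Re}\Sigma\Big):(Dq)_Z\Big|\le C\ell\int_Z|\nabla Dq|.\tag{4.8}
$$

To compute $\int\operatorname{Re}\Sigma$, replace $G^\flat$ by $G$, at the cost of an error smaller than any fixed power of $r$. The symbol of $G$ satisfies $|\widehat G|^2=\operatorname{Re}\widehat G$. Write $^\circ$ for the traceless part. Plancherel's identity gives
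$$
\Big(\int\operatorname{Re}\Sigma\Big)^\circ=2\iint\psi'(x)\psi''(x')\,(\nabla^2\operatorname{Re}G)^\circ(x-x')\,dx\,dx'.
$$
Since $K_0''(z)-K_0'(z)/z=K_2(z)$, for $x\ne0$ we have
$$
(\nabla^2\operatorname{Re}G)^\circ(x)=\frac{k(\log(\sqrt\sigma|x|))}{2\pi|x|^4}\Big(\frac{x\otimes x}{|x|^2}-\frac12\mathrm{Id}\Big).
$$
On the supports, $x-x'=\pm d_ie_i+O(\rho)$. As $k$ and $k'$ are bounded,
$$
\Big(\int\operatorname{Re}\Sigma\Big)^\circ=\frac{\rho^6(\int\psi^0)^2}{\pi d_i^4}\Big(k(s-\kappa_i)S_i+O(\rho/d_i)\Big).
$$

Sum over the $hb/\ell^2$ cells of $E_i$, then over $i$, and divide by $\theta$. The main terms are those in (4.6). The terms $O(\rho/d_i)$ contribute at most $e^{Cg-n^{17}}[q]$. The errors from (4.7) and (4.8) contribute at most $C\theta^{-1}(e^{-n^{18}}+\ell)[q]$. This proves (4.6). ∎

### 4.2. A moment problem

Divide $[-\lambda,\lambda]$ into $\lceil e^{7\lambda}\rceil$ equal intervals $[s_j,s_j+\eta]$.

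**Lemma 4.3.** *Let $m_0(s)=e^{2s+3\lambda}$. There are real functions $m_1,\dots,m_{2g^2}$, bounded by $e^{Cg}$, such that for all choices of $s_j'\in[s_j,s_j+\eta/2]$,*
$$
\Big|\eta\sum_jm_l(s_j)e^{4\kappa_i}k(s_j'-\kappa_i)-\delta_{il}\Big|\le e^{Cg-\lambda},\qquad1\le i\le2g^2,\quad0\le l\le2g^2.\tag{4.9}
$$

*Proof.* For $\operatorname{Re}z>2$ we have $\int_0^\infty t^{z-1}K_2(t)\,dt=2^{z-2}\Gamma(\frac z2-1)\Gamma(\frac z2+1)$; see [14, Eq. 10.43.19]. Rotating the contour by $\pm\pi/4$ gives, for $\operatorname{Im}\xi<2$,
$$
\widehat k(\xi):=\int_{\mathbb R}k(s)e^{\mathrm i\xi s}ds=2^{2+\mathrm i\xi}\,\Gamma(1+\tfrac{\mathrm i\xi}2)\,\Gamma(3+\tfrac{\mathrm i\xi}2)\cosh\tfrac{\pi\xi}4.
$$
In particular $\widehat k(-2\mathrm i)=0$, so $\int m_0(s)k(s-\kappa)\,ds=0$ for every $\kappa$. On the strip $|\operatorname{Im}\xi|\le1$ the function $\widehat k$ has no zero, and Stirling's formula gives $|\widehat k(\xi)|\ge ce^{-|\xi|}$ there.

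For $l\ge1$, define $F_l$ and $\widetilde F_l$ by
$$
F_l(\kappa)=e^{-4\kappa_l}e^{-(\kappa-\kappa_l)^2}\,\frac{\sin\pi g(\kappa-\kappa_l)}{\pi g(\kappa-\kappa_l)}=\int_{\mathbb R}\widetilde F_l(\xi)e^{\mathrm i\xi\kappa}d\xi.
$$
Then $e^{4\kappa_i}F_l(\kappa_i)=\delta_{il}$. Up to a bounded constant, $\widetilde F_l(\xi)$ is $e^{-\mathrm i\xi\kappa_l}$ times the mean of $e^{-(\xi-\xi')^2/4}$ over $|\xi'|\le\pi g$. Set
$$m_l(s)=\int_{\mathbb R}\frac{\widetilde F_l(\xi)}{\widehat k(\xi)}e^{\mathrm i\xi s}d\xi.$$
This function is real, and $\int m_l(s)k(s-\kappa)\,ds=F_l(\kappa)$. Moving the contour to $\operatorname{Im}\xi=\pm1$ gives $|m_l(s)|+|m_l'(s)|\le e^{Cg-|s|}$.

Thus (4.9) holds without error if the sum is replaced by the integral over $\mathbb R$. By the decay of $k$ and $m_l$, the region $|s|>\lambda$ contributes at most $e^{Cg-\lambda}$, also for $l=0$. On $[-\lambda,\lambda]$, the sum and the integral differ by at most $\lambda\eta e^{5\lambda+Cg}\le e^{-\lambda}$. ∎

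The function $m_0$ is positive and produces almost no force. Adding it makes all weights positive, which is necessary because they will be squares of amplitudes.

### 4.3. Proof of Theorem 4.1

On $[-\lambda,\lambda]$ we have $m_0\ge e^\lambda$, and hence $m_0+\sum_lc_lm_l\ge1$. Put $\sigma_j=r^{-2}e^{2s_j'}$, and let $W_j$ be given by Lemma 4.2. Define
$$
a_j(t)=\beta(t)\Big(\frac{2\eta}\theta\Big(m_0(s_j)+\sum_{l\ge1}c_l(t)m_l(s_j)\Big)\Big)^{1/2},
$$
$$
v=\operatorname{Re}\sum_ja_je^{\mathrm i\sigma_jt}W_j,\qquad u=\operatorname{Re}\sum_j\mathrm i\sigma_ja_je^{\mathrm i\sigma_jt}.
$$
The number of terms and the $C^2$ norms of the $a_j$ are at most $r^{-o(1)}$. The frequencies, their mutual distances, and the lengths of the intervals in which they may be chosen are all $r^{-2+o(1)}$. Moreover,
$$
\varrho=\operatorname{Re}\sum_je^{\mathrm i\sigma_jt}\Big(a_j\big(\mathrm i\sigma_j\Phi-(\mathrm i\sigma_j+\mathbf A)W_j\big)-\dot a_jW_j\Big).
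$$
So (4.1) follows from (4.5), and (4.2) from Lemma 3.2(a).

By the same lemma, the oscillating terms of $\mathbf B(v,v)$ contribute $r^{1/2-o(1)}$ to (4.3). The remaining part is $\frac12\sum_ja_j^2\mathbf B(W_j,\overline{W_j})$. Using (4.6), (4.9) and $\eta\sum_j|m_l(s_j)|\le e^{6\lambda}$, we find that it equals
$$-\mathcal M^*\mathbf c+\beta^2R_0+\sum_{l\ge1}c_lR_l,$$
where the $R_l\in\mathbf V'$ do not depend on time and $|R_l|_*\le e^{Cg-\lambda}$. Lemma 3.2(b) now gives (4.3).

It remains to choose the frequencies. The amplitudes $a_j$ do not depend on this choice. Plancherel's identity gives
$$\int_{\mathbb R}\sigma^4\Big|\int_Ia_j\gamma e^{\mathrm i\sigma t}dt\Big|_{\mathbf H}^2d\sigma\le r^{-o(1)}|\gamma|_{H^2}^2.$$
Hence some admissible $\sigma_j$ satisfies $\sigma_j^2|\int a_j\gamma e^{\mathrm i\sigma_jt}dt|_{\mathbf H}\le r^{1-o(1)}|\gamma|_{H^2}$. Dividing by $\sigma_j$ and summing proves (4.4). ∎

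## 5. Proof of the result for small errors

### 5.1. The adjoint equation

Recall that $T=g^{-1/3}$. Put $I=(T/4,3T/4)$ and $I^*=(T/8,7T/8)$. For $q^0\in\mathbf H$, let $q$ solve
$$-\dot q+\mathbf Aq=2\Pi((Dq)\bar y),\qquad q(2T)=q^0.$$
Then
$$
(\mathcal L[z_0,F](2T),q^0)_{\mathbf H}=(z_0,q(0))_{\mathbf H}+\int_0^{2T}\langle F,q\rangle\,dt.\tag{5.1}
$$
Write $q=\operatorname{curl}^*p$ with $p\in H^1_0$, and put $\xi=\operatorname{curl}q$ and $\bar w=\operatorname{curl}\bar y$. Then
$$
-\partial_t\xi-\Delta\xi=\operatorname{curl}X,\qquad X:=2(Dq)\bar y.\tag{5.2}
$$
Define $\gamma(t)\in\mathbf H$ by $(\gamma(t),q^0)_{\mathbf H}=(\Phi,q(t))_{\mathbf H}$. By (5.1), $\mathcal L[0,u\Phi](2T)=\int u\gamma\,dt$ for $u\in C_c^\infty(I^*)$.

**Lemma 5.1.** *The following norms are at most $g^C|q(3T/2)|_{\mathbf H}$:*

- *the norm of $q$ in $L^2(0,T;\mathrm D(\mathbf A))\cap H^1(0,T;\mathbf H)\cap L^\infty(0,T;\mathbf V)$;*
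- *the norm of $\ddot p$ in $L^2(0,T;H^{-1})$;*
- *the norms of $q$ in $H^1(I^*;H^2(Q))$ and of $(\Phi,q)_{\mathbf H}$ in $H^2(I^*)$.*

*Moreover, $|\gamma|_{H^2(I^*;\mathbf H)}\le g^C$.*

*Proof.* The first bound is parabolic smoothing, since $|X|_{L^2}\le C|q|_{\mathbf V}$.

For $\phi\in\mathrm D(\mathbf A)$ we have
$$\tfrac{d^2}{dt^2}(q,\phi)=(\dot q,\mathbf A\phi+2\mathbf B(\bar y,\phi))+2\langle\mathbf B(\dot{\bar y},\phi),q\rangle.$$
This is at most $C(|\dot q|_{\mathbf H}+|\dot{\bar y}|_{\mathbf H}|q|_{\mathbf V})|\phi|_{\mathrm D(\mathbf A)}$. Since $(q,\mathcal K\zeta)=\int p\zeta$ for $\zeta\in H^1_0$, the second bound follows.

For the third we use interior estimates for (5.2) and for $-\Delta q=\operatorname{curl}^*\xi$. All spaces below are local in $(0,T)\times\Omega$, and each time cutoff costs a power of $T^{-1}$. Since $\bar y\in L^\infty H^2$ and $q\in L^2H^2$, we obtain successively
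$$X\in L^2H^1,\quad\xi\in L^2H^2,\quad q\in L^2H^3,\quad X\in L^2H^2,\quad\xi\in L^2H^3\cap H^1H^1.$$
Hence $q\in L^\infty H^3\cap H^1H^2$, and $\dot X=2(D\dot q)\bar y+2(Dq)\dot{\bar y}\in L^2L^2$. It remains to differentiate $\frac d{dt}(\Phi,q)=(\Phi,\operatorname{curl}^*\xi-X)$.

Finally, the map $q^0\mapsto q(3T/2)$ is a product of two maps from $\mathbf H$ to $\mathbf V$, each of norm at most $CT^{-1/2}$. The embedding $\mathbf V\hookrightarrow\mathbf H$ has singular values $O(j^{-1/2})$, by Weyl's law. So the product has Hilbert–Schmidt norm at most $C/T$ in $\mathbf H$. Summing $|(\Phi,q)|_{H^2(I^*)}^2$ over an orthonormal basis of data $q^0$ gives the bound for $\gamma$. ∎

A direct computation, valid for any scalar function $p$, gives
$$
2(D\operatorname{curl}^*p)\bar y=\operatorname{curl}^*(\bar y\cdot\nabla p)+\bar w\nabla p+\nabla(\bar y\cdot\operatorname{curl}^*p).\tag{5.3}
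$$
Define $\varphi$ by the first equation below. Then (5.2) becomes the second:
$$
-\partial_tp-\Delta p-\bar y\cdot\nabla p=\varphi,\qquad-\Delta\varphi=\operatorname{curl}(\bar w\nabla p).\tag{5.4}
$$
Here $\varphi\in L^2(0,T;H^1_0)$. Indeed, $\bar y$ and $\nabla p$ belong to $H^1\cap L^\infty$, and on $\partial\Omega$ the former is tangent and the latter is normal.

### 5.2. A Carleman estimate

Let $O$ be either $\Omega$ or a smooth bounded domain, and let $O_0\Subset O_1\Subset O$ be open. Let $\eta_0\in C^\infty(\overline O)$ satisfy $\nabla\eta_0\ne0$ on $\overline O\setminus O_0$ and $\partial_{\mathbf n}\eta_0\le0$ on $\partial O$. For an interval $J=(t',t'')$ of length at most one, put
$$
\alpha=e^{\mu_0\eta_0}-2\max e^{\mu_0\eta_0}<0,\qquad\vartheta(t)=\frac{s|J|^4}{16(t-t')^2(t''-t)^2}\ge s,\qquad\Theta=\vartheta\alpha.
$$
We include the proof of the next lemma because $O$ may have corners.

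**Lemma 5.2.** *Fix $\mu_0$ large enough. Let $\bar y\in L^\infty(J\times O)$ and $\bar w\in L^\infty(J;L^4(O))$. Let $p\in L^2(J;H^2\cap H^1_0)\cap H^1(J;L^2)$ and $\varphi\in L^2(J;H^1_0)$ solve (5.4) in $J\times O$, with additional right-hand sides $F_0$ and $F_1+\operatorname{div}F_2$, respectively. Then, for $s\ge C|J|^{-2}$,*
$$
\iint_{J\times O}e^{2\Theta}(p^2+|\nabla p|^2)\le C\iint_{J\times O}e^{2\Theta}\sum_{j=0}^2|F_j|^2+C\iint_{J\times O_1}(p^2+|\nabla p|^2+\varphi^2).
$$
*The constant $C$ depends only on the geometry, on $\alpha$, and on bounds for $\bar y$ and $\bar w$.*

*Proof.* Put $v=e^\Theta p$ and
$$M_1v=\Delta v+|\nabla\Theta|^2v,\qquad M_2v=\partial_tv-2\nabla\Theta\cdot\nabla v-2(\Delta\Theta)v.$$
Then $M_1v+M_2v=e^\Theta(\partial_t+\Delta)p+(\partial_t\Theta-\Delta\Theta)v$. Integration by parts, which is valid for $H^2\cap H^1_0$ functions on a polygon, gives
$$
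\begin{aligned}
\iint M_1v\,M_2v={}&\iint(2\nabla^2\Theta+\Delta\Theta\,\mathrm{Id})\nabla v\cdot\nabla v+\iint\big((2\nabla^2\Theta-\Delta\Theta\,\mathrm{Id})\nabla\Theta\cdot\nabla\Theta\big)v^2\\
&-\int_J\!\int_{\partial O}\partial_{\mathbf n}\Theta\,(\partial_{\mathbf n}v)^2-\iint\big(\Delta^2\Theta+\tfrac12\partial_t|\nabla\Theta|^2\big)v^2.
\end{aligned}
$$
The boundary contribution is nonnegative. We have $\nabla^2\alpha=e^{\mu_0\eta_0}(\mu_0^2\nabla\eta_0\otimes\nabla\eta_0+\mu_0\nabla^2\eta_0)$. Hence, for large $\mu_0$, the first two integrands dominate $c\vartheta|\nabla v|^2$ and $c\vartheta^3v^2$ outside $O_0$.

Since $|\dot\vartheta|^2\le C\vartheta^3/(s|J|^2)$, the remaining terms are absorbed when $s\ge C|J|^{-2}$. Using also the term $\iint|M_1v|^2$ and the inequality $|\nabla^2v|_{L^2}\le C|\Delta v|_{L^2}$, we get
$$
\begin{aligned}
\mathcal N&:=\iint\big(\vartheta^{-1}|\nabla^2v|^2+\vartheta|\nabla v|^2+\vartheta^3v^2\big)\\
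&\le C\iint e^{2\Theta}|\partial_tp+\Delta p|^2+C\iint_{J\times O_0}(\vartheta|\nabla v|^2+\vartheta^3v^2).
\end{aligned}\tag{5.5}
$$

The same computation at a fixed time, followed by Caccioppoli's inequality for the local gradient term, gives
$$
\vartheta^3|e^\Theta\phi|_{L^2(O)}^2\le C|e^\Theta\Delta\phi|_{L^2(O)}^2+C\vartheta^3|e^\Theta\phi|_{L^2(O_1)}^2,\qquad\phi\in H^2\cap H^1_0.\tag{5.6}
$$
Write the equation for $\varphi$ as $-\Delta\varphi=F_1+\operatorname{div}F_3$, where $|F_3|\le|F_2|+|\bar w||\nabla p|$. Let $\varphi_1\in H^1_0$ solve $-\Delta\varphi_1+N\vartheta^2\varphi_1=F_1+\operatorname{div}F_3$, with $N$ a large constant. Testing with $e^{2\Theta}\varphi_1$ gives $\vartheta|e^\Theta\varphi_1|_{L^2}\le C|e^\Theta(F_1,F_3)|_{L^2}$. Now apply (5.6) to $\varphi-\varphi_1$, whose Laplacian is $-N\vartheta^2\varphi_1$. We obtain
$$
|e^\Theta\varphi|_{L^2(O)}^2\le C\vartheta^{-1}|e^\Theta(F_1,F_3)|_{L^2(O)}^2+C|e^\Theta\varphi|_{L^2(O_1)}^2.
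$$

By Ladyzhenskaya's inequality,
$$\iint e^{2\Theta}|\bar w\nabla p|^2\le C\int_J|\nabla v-v\nabla\Theta|_{L^4}^2\le C\mathcal N.$$
Also $\iint e^{2\Theta}|\bar y\cdot\nabla p|^2\le Cs^{-1}\mathcal N$. When we insert the first equation of the system in (5.5), the coefficients $\bar y,\bar w$ therefore contribute at most $Cs^{-1}\mathcal N$, which is absorbed. Since $\vartheta^3e^{2\Theta}\le C$, the lemma follows. ∎

### 5.3. Observability through the averages

**Lemma 5.3.** *For large $n$,*
$$|q(0)|_{\mathbf H}\le e^{-cg}|q^0|_{\mathbf H}+Ce^g|\mathcal Mq|_{L^2(I)}.$$

*Proof.* We may assume $|q^0|_{\mathbf H}=1$. Since $|q(0)|_{\mathbf H}\le C$, we may also assume $|\mathcal Mq|_{L^2(I)}\le e^{-g}$. Call a quantity *small* if it is $O(e^{-cg})$ for some $c>0$. Below, $I_1\supset I_2\supset\cdots$ are intervals concentric with $I$ whose lengths are fixed fractions of $T$.

*Step 1: the symmetric gradient.* Fix a large integer $N$. For $0\le j\le g/(4N)$, let $Z_j$ be the cylinder obtained from $I\times Q$ by moving each side of $Q$ inwards by $jNh$ and each end of $I$ inwards by $j(Nh)^2$. Its base is a union of tiles. Poincaré's inequality and (2.6) on each tile give
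$$
|Dq|_{L^2(Z_{j+1})}\le Ch|\nabla Dq|_{L^2(Z_{j+1})}+Ce^{-g}.
$$

Take a cutoff $\chi_1(t)\chi_2(x)$ supported in $Z_j$ and equal to one on the cylinder halfway between $Z_j$ and $Z_{j+1}$. Let $\bar\xi(t)$ be the mean of $\xi(t)$ with weight $\chi_2^2$. Test (5.2) with $\chi_1^2\chi_2^2(\xi-\bar\xi)$. The time derivative of $\bar\xi$ does not contribute, so
$$
|\chi_1\chi_2\nabla\xi|_{L^2}\le\frac C{Nh}|\xi-\bar\xi|_{L^2(Z_j)}+C|Dq|_{L^2(Z_j)}\le\frac C{Nh}|Dq|_{L^2(Z_j)}.
$$
The last inequality follows from (2.1). Caccioppoli's inequality for $-\Delta Dq=D\operatorname{curl}^*\xi$ then gives the same bound for $|\nabla Dq|_{L^2(Z_{j+1})}$. Choosing $N$ large, we get
$$|Dq|_{L^2(Z_{j+1})}\le\tfrac12|Dq|_{L^2(Z_j)}+Ce^{-g}.$$
We iterate $\lfloor g/(4N)\rfloor$ times. The time interval shrinks by $O(1/g)=o(T)$. Thus $Dq$ is small in $L^2(I_1\times Q_1)$, where $Q_1$ is the open square concentric with $Q$ and of half its side.

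*Step 2: removing a rigid motion.* Let $O_0\Subset O_1\Subset Q_1$ be discs centered at the center $x_0$ of $Q$. Let $\varpi(t)$ be the orthogonal projection of $p(t)$ onto $\mathcal P$ in $L^2$ with a fixed nonzero weight $0\le\chi\in C_c^\infty(Q_1)$. Put
$$\tilde p=p-\varpi,\qquad\tilde\varphi=-\partial_t\tilde p-\Delta\tilde p-\bar y\cdot\nabla\tilde p.$$
By (2.1), $\tilde p$ is small in $L^2(I_1;H^2(Q_1))$. By Lemma 5.1, $|\varpi|_{H^2(0,T;\mathcal P)}\le g^C$. For a cutoff $\chi'$ supported in $I_1\times Q_1$,
$$|\partial_t(\chi'\tilde p)|_{L^2L^2}^2\le|\partial_t^2(\chi'\tilde p)|_{L^2H^{-1}}\,|\chi'\tilde p|_{L^2H^1_0}.$$
So $\partial_t\tilde p$, and hence $\tilde\varphi$, is small in $L^2(I_2\times O_1)$. Applying (5.3) to $\varpi$, for which the left side vanishes, we find
$$
-\Delta\tilde\varphi=\operatorname{curl}(\bar w\nabla\tilde p)-\partial_t\Delta\varpi.\tag{5.7}
$$
The last term depends on $t$ only. Testing (5.7) with a bump function in $O_1$ shows that it is small in $L^2(I_2)$.

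*Step 3: the rigid motion is small.* Let $\Gamma$ be an open side of $\Omega$, and let $\Omega'$ be the union of $\Omega$, $\Gamma$, and the mirror image of $\Omega$ in $\Gamma$. Extend $p$, $\varphi$ and the stream function of $\bar y$ to $\Omega'$ as odd functions. They vanish on $\Gamma$, and all terms of (5.4) are odd. So (5.4) holds in $\Omega'$. With $\varpi$ regarded as a polynomial on the plane, (5.7) holds in $\Omega'$ as well.

Choose a smooth connected domain $O\Subset\Omega'$ containing $\overline{O_1}$ and a closed disc $U$ centered on $\Gamma$. By [8, Lemma 1.1], there is a smooth $\eta_0$, positive in $O$ and zero on $\partial O$, with no critical point outside $O_0$. Take $\chi\in C_c^\infty(O)$ equal to one where $\eta_0\ge\frac12\min_U\eta_0$.

Apply Lemma 5.2 to $(\chi\tilde p,\chi\tilde\varphi)$ with $J=I_2$. The sources are $\chi\partial_t\Delta\varpi$, which is small, and commutators supported in $\operatorname{supp}\nabla\chi$, whose $L^2$ norms are at most $g^C$ by Lemma 5.1. There are $0<\alpha_1<\alpha_2$ and an interval $I_3$ such that
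$$\Theta\ge-s\alpha_1\ \text{ on }I_3\times U,\qquad\Theta\le-s\alpha_2\ \text{ on }I_2\times\operatorname{supp}\nabla\chi.$$
Therefore
$$|\tilde p|_{L^2(I_3;H^1(U))}\le g^Ce^{-s(\alpha_2-\alpha_1)}+Ce^{s\alpha_1-cg}.$$
Take for $s$ a small fixed multiple of $g$. This is allowed because $T^{-2}=g^{2/3}$. Then $\tilde p$ is small in $L^2(I_3;H^1(U))$. Its trace on $U\cap\Gamma$, which equals $-\varpi$, is small too.

Do this for two different sides. An element of $\mathcal P$ which vanishes on segments of two distinct lines is zero. Hence $\varpi$ is small in $L^2(I_3;\mathcal P)$. By interpolation with its $H^2$ bound, $\dot\varpi$ is small in $L^2(I_4;\mathcal P)$. Thus $p$, $\nabla p$ and $\varphi$ are small in $L^2(I_4\times O_1)$.

*Step 4: the whole domain.* Apply Lemma 5.2 to $(p,\varphi)$ with $O=\Omega$, $J=I_4$ and $\eta_0=-|x-x_0|^2$. Convexity gives $\partial_{\mathbf n}\eta_0\le0$. With $s$ again a small multiple of $g$, we find that $q$ is small in $L^2(I_5;\mathbf H)$. Since $|q(0)|_{\mathbf H}\le C|q(t)|_{\mathbf H}$ for $t\in I_5$, the lemma follows. ∎

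**Lemma 5.4.** *Let $n$ be large and $|\hat z|_{\mathbf V}=1$. There is a smooth $\mathbf c$, supported in $(T/5,4T/5)$, such that $|\mathbf c|_{C^2}\le e^{\lambda/4}$ and $|\mathcal L[\hat z,\mathcal M^*\mathbf c](2T)|_{\mathbf H}\le e^{-cg}$.*

*Proof.* By Lemma 5.3 and the Hahn–Banach theorem, there are $z_1\in\mathbf H$ and $\mathbf c^0\in L^2(I)$, of norms at most $Ce^{-cg}$ and $Ce^g$, such that
$$(\hat z,q(0))=(z_1,q^0)-\int_I\mathbf c^0\cdot\mathcal Mq\,dt\qquad\text{for all }q^0.$$
By (5.1), $\mathcal L[\hat z,\mathcal M^*\mathbf c^0](2T)=z_1$.

Let $\mathbf c$ be the mollification of $\mathbf c^0$ at scale $e^{-3g}$. Then $|\mathbf c|_{C^2}\le e^{10g}\le e^{\lambda/4}$. Lemma 5.1 gives $|\mathcal M\dot q|_{L^2(I^*)}\le g^C|q^0|_{\mathbf H}$. So, by (5.1), the mollification changes the final state by at most $g^Ce^{-2g}$. ∎

### 5.4. Proof of Theorem 3.3

We have $\varepsilon=r^{5+o(1)}$. Let $\mathbf c$ be given by Lemma 5.4 for $\hat z=z_0/\varepsilon$. Choose $\beta\in C_c^\infty(I^*)$ equal to one on $(T/5,4T/5)$, with $|\beta|_{C^2}\le CT^{-2}$. Let $u,v,\varrho$ be given by Theorem 4.1 on $I^*$, with $\gamma$ as in Section 5.1. We use the input $\sqrt\varepsilon\,u$.

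Let $z$ be the corresponding solution, and put $z^\sharp=z-\sqrt\varepsilon\,v$. Then $z^\sharp$ solves (3.1) with $\bar y$ replaced by $\bar y+\sqrt\varepsilon\,v$ and with force
$$F^\sharp=\sqrt\varepsilon\,(\varrho-2\mathbf B(v,\bar y))-\varepsilon\mathbf B(v,v).$$
By (4.1) and (4.2), $\|\mathcal SF^\sharp\|\le r^{3-o(1)}$. Comparing with the zero solution in Lemma 3.1 gives $\|z^\sharp\|\le r^{3-o(1)}$.

Now write
$$
\begin{aligned}
z={}&\mathcal L[z_0,\varepsilon\mathcal M^*\mathbf c]+\sqrt\varepsilon\,\mathcal L[0,u\Phi]\\
&-\varepsilon\mathcal L[0,\mathbf B(v,v)+\mathcal M^*\mathbf c]-\mathcal L[0,\mathbf B(z^\sharp+2\sqrt\varepsilon\,v,z^\sharp)].
\end{aligned}
$$
We estimate the four terms in $\mathbf H$ at time $2T$.

1. The first is at most $\varepsilon e^{-cg}$, by Lemma 5.4.
2. The second is at most $r^{11/2-o(1)}$, by (4.4) and Lemma 5.1.
3. The force in the third vanishes after time $T$. By (3.3), Lemma 3.1 and (4.3), this term is at most $C\varepsilon T^{-1/4}e^{-\lambda/4}$.
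4. The fourth is at most $C\|z^\sharp+2\sqrt\varepsilon\,v\|\,\|z^\sharp\|\le r^{11/2-o(1)}$, by (2.2) and (3.2).

Hence $|z(2T)|_{\mathbf H}\le2\varepsilon e^{-cg}$ for large $n$. Estimate (3.3) gives the required bound at time $3T$, with a smaller $c$.

Finally, $z^\sharp$ also solves (3.1), with the original $\bar y$, for the force $F^\sharp-2\sqrt\varepsilon\,\mathbf B(v,z^\sharp)$. By (4.1), the $\mathbf H$ norm of this force is at most $r^{3/2-o(1)}(1+|z^\sharp|_{\mathbf V})$. So (3.2) gives $|z^\sharp|_{\mathbf V}\le r^{3/2-o(1)}$. Using (4.1) once more,
$$|z|_{\mathbf V}+|\sqrt\varepsilon\,u|^3\le r^{3/2-o(1)}\le\varepsilon^{1/4}.\qquad∎$$

## 6. Proof of the result for large errors

Fix $T\in(0,\frac13]$, $z_0\in\mathbf V$ and $\bar y\in\mathcal Y$. Until Section 6.3, constants may depend on these data.

Call a force $F\in L^2(0,1;\mathbf V')$ *attainable* if $\mathcal Z[F]$ is a limit, in $L^4((T,1)\times\Omega)$, of solutions $\mathcal Z[u\Phi]$ with $u\in C_c^\infty(0,T)$. By Lemma 3.1, the attainable forces form a closed subset of $L^2(0,1;\mathbf V')$. Functions defined on $(0,T)$ or on $Q$ are extended by zero.

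### 6.1. Attainable forces

**Lemma 6.1.** *Let $F_j$ be attainable, let $v_j\in C_c^\infty(0,T;\mathrm D(\mathbf A))$, and put $\varrho_j=F_j-\dot v_j-\mathbf Av_j$. Let $\Lambda_j\ge1$ bound $\sup|v_j|$ and $|\varrho_j|_{L^2(0,1;\mathbf V')}$. Suppose that*
$$
\|\mathcal S(\varrho_j-\mathbf B(v_j,v_j)-F)\|+\Lambda_j^2\sup_{|\phi|_{\mathcal W}\le1}\|\mathcal S\mathbf B(v_j,\phi)\|\longrightarrow0.
$$
*Then $F$ is attainable.*

*Proof.* The function $z_j=\mathcal Z[F_j]-v_j$ solves (3.1) with force $\varrho_j-\mathbf B(v_j,v_j)-2\mathbf B(v_j,\bar y+z_j)$. Let $t_j\le1$ be the largest time for which $|z_j-\mathcal Z[F]|_{L^4((0,t_j)\times\Omega)}\le1$. Let $\tilde z_j$ equal $z_j$ up to time $t_j$ and evolve by $e^{-t\mathbf A}$ afterwards. The equation and (2.2) give $|\tilde z_j|_{\mathcal W}\le C\Lambda_j^2$.

Put $\tilde F_j=\varrho_j-\mathbf B(v_j,v_j)-2\mathbf B(v_j,\bar y+\tilde z_j)$. By hypothesis $\|\mathcal S(\tilde F_j-F)\|\to0$, so Lemma 3.1 gives $\|\mathcal Z[\tilde F_j]-\mathcal Z[F]\|\to0$. By uniqueness, $z_j=\mathcal Z[\tilde F_j]$ on $(0,t_j)$. Hence $t_j=1$ for large $j$, and $z_j\to\mathcal Z[F]$. Since $v_j=0$ after time $T$, the force $F$ is attainable. ∎

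Let $L^2_0(Q)$ be the space of functions in $L^2(Q)$ with mean zero, and let $\mathcal G$ be the subspace orthogonal to $\mathcal P$.

**Lemma 6.2.** *The force $\mathcal K\zeta$ is attainable for every $\zeta\in L^2(0,T;\mathcal G)$.*

*Proof.* Let $R$ be a smooth field of traceless symmetric matrices on $(0,T)\times Q$, compactly supported in time. Define $\langle F_R,q\rangle=\int_QR:Dq$. For generation $n$, define $\mathbf c$ by $\sum_{i:P_i=P}c_iS_i=\int_PR\,dx$ for each tile $P$. By (2.6) and Poincaré's inequality, $\mathcal M^*\mathbf c-F_R$ and its time derivative are $O(h_n)$ in the norm $|\cdot|_*$.

Apply Theorem 4.1 with $I=(0,T)$, a fixed $\beta$, and $\gamma=0$. Letting $n\to\infty$, Lemmas 3.2(b) and 6.1 show that $F_R$ is attainable. By closedness, this extends to all traceless symmetric $R\in L^2((0,T)\times Q)$.

If $\zeta\in\mathcal G$ and $q=\operatorname{curl}^*p\in\mathbf V$, then (2.1) gives
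$$|(\mathcal K\zeta,q)|=\Big|\int_Q\zeta p\Big|\le C|\zeta|_{L^2}|Dq|_{L^2(Q)}.$$
By the Riesz theorem, $\mathcal K\zeta=F_R$ for some $R\in L^2(Q)$ depending linearly and continuously on $\zeta$. ∎

A stress supported in $Q$ exerts no net force and no torque. The next lemma recovers these three directions through the walls.

**Lemma 6.3.** *The force $\mathcal K\zeta$ is attainable for every $\zeta\in L^2(0,T;L^2_0(Q))$.*

*Proof.* Let $\mathcal G_c$ consist of the smooth elements of $\mathcal G$ supported in the interior of $Q$. For $\phi\in\mathcal G_c$ we have $\mathbf B(\mathcal K\phi,\mathcal K\phi)=\mathcal K(\mathcal K\phi\cdot\nabla\phi)$, and $\mathcal K\phi\cdot\nabla\phi\in L^2_0(Q)$. We claim that the classes of these functions generate the three-dimensional space $L^2_0(Q)/\mathcal G$ as a convex cone.

Otherwise, there is a nonconstant $\varpi\in\mathcal P$ with $\int\varpi\,\mathcal K\phi\cdot\nabla\phi\ge0$ for all $\phi\in\mathcal G_c$. Put $X=\operatorname{curl}^*\varpi$, and define the bounded map $N:L^2(\Omega)\to L^2(\partial\Omega)$ by $N\phi=\partial_{\mathbf n}A^{-1}\phi$. Since $DX=0$, Rellich's identity gives
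$$
0\le\int_\Omega\varpi\,\mathcal K\phi\cdot\nabla\phi=\int_\Omega\phi\,X\cdot\nabla A^{-1}\phi=-\frac12\int_{\partial\Omega}(N\phi)^2X\cdot\mathbf n.\tag{6.1}
$$

The range of $N$ contains all smooth functions compactly supported in an open side, so $N^*$ is injective. The function $N^*a$ is harmonic for every $a$, and Green's formula gives $N^*(l|_{\partial\Omega})=-l$ for affine $l$. If $a\perp N\mathcal G_c$, then $N^*a$ agrees on $Q$ with an element of $\mathcal P$. Being harmonic, it is affine throughout $\Omega$, and so $a$ is the trace of an affine function. Thus the closure of $N\mathcal G_c$ contains every function orthogonal to the affine traces.

The function $X\cdot\mathbf n$ is a tangential derivative of $\varpi$, and $\varpi$ is not constant on the boundary of a polygon. So $X\cdot\mathbf n>0$ on some segment. A nonzero function supported there and orthogonal to the affine traces contradicts (6.1). This proves the claim.

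Consequently there are $\phi_1,\dots,\phi_m\in\mathcal G_c$ such that, with $Y_l=\mathcal K\phi_l$, the classes of $Y_l\cdot\nabla\phi_l$ span the quotient and have a vanishing combination with positive coefficients. By closedness we may assume $\zeta\in C_c^\infty(0,T;L^2_0(Q))$. Expand the class of $-2\zeta(t)$ in these classes, add a large multiple of the vanishing combination, and multiply by the square of a time cutoff equal to one on the support of $\zeta$. This gives
$$\zeta=\zeta^0-\frac12\sum_la_l^2\,Y_l\cdot\nabla\phi_l,\qquad a_l\in C_c^\infty(0,T),\quad\zeta^0\in C_c^\infty(0,T;\mathcal G).$$

Put $v_j=\sum_la_l(t)\cos(ljt)Y_l$ and $F_j=\mathcal K\zeta^0+\dot v_j+\mathbf Av_j$. Since $\mathbf AY_l=\mathcal K(-\Delta\phi_l)$ and $\Delta\phi_l\in\mathcal G$, the forces $F_j$ are attainable by Lemma 6.2. By Lemma 3.2(a), the hypotheses of Lemma 6.1 hold with $F=\mathcal K\zeta$ and constant $\Lambda_j$. ∎

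### 6.2. The return method

**Lemma 6.4.** *For every $\eta>0$ there are $\delta\in(0,T)$ and $\zeta\in L^2(0,\delta;L^2_0(Q))$ such that $|\mathcal Z[\mathcal K\zeta](\delta)|_{\mathbf H}\le C\eta$, with $C$ depending on $\Omega$ only.*

*Proof.* *A flow through $Q$.* Place the origin at the center of $Q$, and let $B$ be the open disc of radius $a=L/4$ about it. Let $\phi=x_1\exp(-1/(a^2-|x|^2))$ in $B$ and $\phi=0$ elsewhere. Put $\Psi=A^{-1}\phi$ and $Y=\operatorname{curl}^*\Psi$.

We have $\nabla\Psi\ne0$ almost everywhere. In $B$ this holds because $\Delta\Psi\ne0$ almost everywhere. In the connected set $\Omega\setminus\overline B$ the function $\Psi$ is harmonic, and it is not constant there since $\int x_1\phi\ne0$.

It follows that $\Omega_0=\{\Psi\ne0\}$ has full measure. The nonzero level sets of $\Psi$ are compact in $\Omega$, so $Y$ has a smooth complete area-preserving flow $\mathcal X_s$ on $\Omega_0$. By Sard's theorem and the coarea formula, almost every point lies on a closed orbit along which $\nabla\Psi\ne0$. The flux of $\nabla\Psi$ through such an orbit is nonzero, so the integral of $\phi$ over its interior is nonzero. As $\int_B\phi=0$, the orbit must meet $\overline B$.

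Let $U$ be the intersection of $\Omega_0$ with the interior of $Q$. We have shown that the open sets $\mathcal X_{-s}(U)$, $s\in\mathbb R$, cover almost all of $\Omega$. Hence the functions $\chi\circ\mathcal X_s$, with $\chi\in C_c^\infty(U)$ of mean zero, span a dense subspace of $H^{-1}$. Indeed, an element of $H^1_0$ annihilating them is constant on each $\mathcal X_{-s}(U)$, so its gradient vanishes almost everywhere.

*Transport of the vorticity.* Choose finitely many such $\chi_l,s_l$, and $\hat w_0\in C_c^\infty(\Omega_0)$, with
$$
\Big|z_0+\mathcal K\sum_l\chi_l\circ\mathcal X_{s_l}\Big|_{\mathbf H}\le\eta,\qquad|\hat w_0-w_0|_{L^2}\le\eta,\qquad w_0:=\operatorname{curl}(\bar y(0)+z_0).
$$
Take $\vartheta\in C_c^\infty(0,1)$ equal to $s_l$ on pairwise disjoint intervals $J_l$. Take $\beta_l\in C_c^\infty(J_l)$ with integral one, and put $\chi(s)=\sum_l\beta_l(s)\chi_l$. The solution of
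$$\partial_s\hat w+\vartheta'Y\cdot\nabla\hat w=\chi,\qquad\hat w(0)=\hat w_0,$$
is smooth, has compact support in $\Omega_0$, and satisfies $\hat w(1)=\hat w_0+\sum_l\chi_l\circ\mathcal X_{s_l}$.

*Fast motion.* Put $\bar f=\dot{\bar y}+\mathbf A\bar y+\mathbf B(\bar y,\bar y)\in L^2(0,1;\mathbf H)$ and $a_\delta(t)=\delta^{-1}\vartheta'(t/\delta)$. By the Galerkin method, there is a solution $w\in L^2(0,\delta;H^1_0)\cap H^1(0,\delta;H^{-1})$ of
$$\dot w+Aw+(a_\delta Y+\mathcal Kw)\cdot\nabla w=\operatorname{curl}\bar f+\delta^{-1}\chi(t/\delta),\qquad w(0)=w_0.$$
Then $z=\mathcal K(w+a_\delta\phi)-\bar y$ solves (3.1) on $(0,\delta)$ with force $\mathcal K\zeta$, where
$$\zeta=\delta^{-1}\chi(t/\delta)+\dot a_\delta\phi-a_\delta\Delta\phi+a_\delta(a_\delta Y+\mathcal Kw)\cdot\nabla\phi\in L^2(0,\delta;L^2_0(Q)).$$
The difference $d=w-\hat w(\cdot/\delta)$ satisfies
$$\dot d+Ad+(a_\delta Y+\mathcal Kw)\cdot\nabla d=\operatorname{curl}\bar f+\Delta\hat w-\mathcal K(d+\hat w)\cdot\nabla\hat w.$$
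Thus $\frac d{dt}|d|_{L^2}^2\le C'(1+|d|_{L^2}^2)+|\bar f|_{\mathbf H}^2$, with $C'$ independent of $\delta$. For small $\delta$ we get $|d(\delta)|_{L^2}\le2\eta$, and also $|\bar y(\delta)-\bar y(0)|_{\mathbf H}\le\eta$. The lemma follows from
$$z(\delta)=\mathcal Kd(\delta)+\mathcal K(\hat w_0-w_0)+\Big(z_0+\mathcal K\sum_l\chi_l\circ\mathcal X_{s_l}\Big)+\bar y(0)-\bar y(\delta).\qquad∎$$

### 6.3. Proof of Theorem 3.4

Let $\eta>0$. By Lemmas 6.3 and 6.4 and by (3.2), for each pair $(z_0,\bar y)\in\mathbf V\times\mathcal Y$ there is $u\in C_c^\infty(0,T)$ with
$$|\mathcal Z[u\Phi]|_{L^4((T,2T)\times\Omega)}<\eta.$$
For fixed $u$, this condition on $(z_0,\bar y)$ is open in the topology of $\mathbf H\times L^4$. This follows from Lemma 3.1, if a change of $\bar y$ is treated as a force. The set $\{|z_0|_{\mathbf V}\le R\}\times\mathcal Y$ is compact in that topology, so finitely many inputs suffice. By (3.3), $|\mathcal Z[u\Phi](3T)|_{\mathbf V}\le CT^{-3/4}\eta$, with $C$ independent of $(z_0,\bar y)$. Choose $\eta$ so that this is at most $\varepsilon$. ∎

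## 7. Concluding remarks and potential developments

### 7.1. On the transient estimate

No fixed finite family of actuators can replace the exponent $\frac14$ in Main Result 1.2 by an exponent larger than $\frac12$.

To see this, let $\Omega$ be a square, $f=0$ and $y_{\tt t}=0$. The eigenvalues of $\mathbf A$ are proportional to sums of two squares, so their multiplicities are unbounded. Hence some unit eigenfunction $\phi$, with eigenvalue $\Lambda$, is orthogonal to all the actuators. For any input,
$$\tfrac d{dt}\big(e^{\nu\Lambda t}(y,\phi)_{\mathbf H}\big)=-e^{\nu\Lambda t}\langle\mathbf B(y,y),\phi\r
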